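# Bootstrapping Network U-statistics Down to the Sharp Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many network summaries are U-statistics in the unobserved latent positions of the vertices. Levin and Levina showed that in a dense random dot product graph, such a statistic can be recovered to within $o(n^{-1/2})$, and then bootstrapped, when its kernel is twice differentiable. We determine how much smoothness and how many edges this conclusion requires. For kernels of Hölder smoothness $s>0$ and expected degrees of order $\Delta\ge\log n$, the minimax error for recovering the U-statistic is of order $(\Delta\log n)^{-s/2}+(n\Delta)^{-1/2}$. Recovery to within $o(n^{-1/2})$, uniformly over latent position distributions, is possible for all such kernels if and only if $\Delta\log n/n^{1/s}\to\infty$. Throughout this range, an explicit bias-corrected statistic achieves it and admits a consistent bootstrap. The range includes Lipschitz kernels in dense graphs and infinitely differentiable kernels at any polynomial degree. The spectral plug-in statistic can fail in both cases.

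## 1 Introduction

Assessing the uncertainty of a network summary usually has to be done from one observed graph. For subgraph counts, resampling theory is well developed (Bhattacharyya and Bickel, 2015; Green and Shalizi, 2022; Zhang and Xia, 2022), and subsampling applies to other statistics once a limit law is available (Lunde and Sarkar, 2023). Less is known about general functionals of the distribution of latent positions.

Levin and Levina (2019) studied parameters $\theta=\mathbb E h(X_1,\dots,X_m)$ of a random dot product graph. An oracle who saw the latent positions $X_i$ would estimate $\theta$ by the U-statistic $U_n$ with kernel $h$. They substitute the adjacency spectral embedding for the positions. Their Theorem 1 shows that, for dense graphs and twice differentiable kernels, the resulting statistic satisfies $\sqrt n(\hat U_n-U_n)\to0$ almost surely. Their Theorem 2 carries this over to the bootstrap. Related plug-in results for two-sample statistics are due to Tang et al. (2017) and Agterberg et al. (2020).

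The obstacle to going further is bias. Li et al. (2025) need degrees above $\sqrt n$ for least squares on local subgraph counts, and they relax this requirement by correcting the quadratic terms involved. Shao and Le (2024) study the bias of a parametric network bootstrap. Bias corrections for smooth models with vertex effects are given by Chen et al. (2021) and Bonhomme et al. (2024). To our knowledge, earlier work gives neither the optimal error for recovering $U_n$ nor the degree at which oracle inference becomes possible for kernels of finite smoothness. We obtain both.

### 1.1 Smoothness against sparsity

Let edge probabilities be $\rho X_i^TX_j$, and write $\Delta=n\rho$. For kernels of smoothness $s$, we construct a statistic $\tilde U_n$ whose distance from $U_n$ is of order at most
$$
(\Delta\log n)^{-s/2}+(n\Delta)^{-1/2}
$$
(Theorem 1). Neither term can be improved (Theorem 4). The two conclusions of Levin and Levina hold for $\tilde U_n$ whenever
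$$
\frac{\Delta\log n}{n^{1/s}}\longrightarrow\infty \tag{1}
$$
(Corollary 1 and Theorem 2). If (1) fails, there is a fixed kernel for which no estimator matches the oracle uniformly over latent position distributions (Theorem 5). The table lists some cases.

| Class of kernels | Oracle inference is possible for the whole class |
|---|---|
| Hölder, $s<1$ | never, even in dense graphs |
| Lipschitz, $s=1$ | if and only if $\rho\log n\to\infty$ |
| Lipschitz gradient, $s=2$ | if and only if $\Delta\gg\sqrt n/\log n$ |
| General $s$ | if and only if $\Delta\gg n^{1/s}/\log n$ |

A new statistic is needed for this. The plug-in requires $\Delta\gg\sqrt n$ even for a quadratic kernel, and it fails for a Lipschitz kernel in dense graphs (Proposition 1).

### 1.2 Bias correction without observed positions

Our method builds on ideas from functional estimation with independent observations. The logarithmic gain from polynomial approximation, and lower bounds by moment matching, go back to Lepski et al. (1999) and Cai and Low (2011); see also Jiao et al. (2015) and Han et al. (2018). Vinayak et al. (2019) obtain the analogous Wasserstein rate $(t\log n)^{-1/2}$ for a population of $n$ binomial parameters with $t$ trials each. Estimating the terms of a Taylor expansion by sums over distinct indices appears in Zhou et al. (2021) and, with an independent pilot estimate, in Chang and Kuchibhotla (2026). Frequency truncation is used by Zhou and Li (2019).

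In a network, each vertex is measured against other vertices whose positions are also unknown. Their estimation errors, of order $\Delta^{-1/2}$, are much larger than the accuracy we seek. We split the vertices so that these errors affect the quantity being estimated only through one $d\times d$ matrix. Unused edges then determine that matrix, up to rotation, with error $(n\Delta)^{-1/2}$. This step is related to the splitting and whitening of Anandkumar et al. (2014) and to out-of-sample embedding (Levin et al., 2021). A product over edges then supplies the bias corrections of all orders at once.

Section 2 gives the background. Section 3 constructs the statistic and states its guarantees, and Section 4 gives the lower bounds. Section 5 discusses what remains open. Proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Notation

Let $\mathcal C_m^n$ be the set of increasing $m$-tuples from $[n]$. For $c=(i_1,\dots,i_m)$ and vectors $x_i\in\mathbb R^d$, write $x_c=(x_{i_1},\dots,x_{i_m})\in\mathbb R^{md}$. For weights $v\in\mathbb R^{\mathcal C_m^n}$, put $\|v\|_{\rm rms}^2=\binom nm^{-1}\sum_cv_c^2$.

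We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The closed unit ball of $\mathbb R^d$ is $\mathbb B$, and $\sigma_d$ denotes the $d$th singular value. For vertex sets $S$ and $I$, $A_{SI}$ is the corresponding submatrix of $A$, and $X_S$ consists of the rows of $X$ in $S$. The bounded Lipschitz and total variation distances are $d_{BL}$ and $d_{TV}$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$. The letters $C$ and $\kappa$ denote positive constants, independent of $n$, $\rho$ and $F$, which may change between occurrences.

### 2.2 The sparse random dot product graph

Fix $d\ge1$ and $0<\lambda<1/d$. Let $\mathcal F_\lambda$ be the set of distributions $F$ on $\mathbb R^d$ such that $0\le x^Ty\le1$ for all $x,y\in\operatorname{supp}F$, and $\int xx^T\,dF\succeq\lambda\,\mathrm{Id}$. Their supports lie in $\mathbb B$. Every inner product distribution of full rank belongs to some $\mathcal F_\lambda$. No density is assumed.

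**Definition 1.** Let $F\in\mathcal F_\lambda$ and $\rho=\rho_n\in(0,1]$. Draw the rows $X_1,\dots,X_n$ of $X$ independently from $F$. Given $X$, let $A$ be symmetric with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bern}(p_{ij})$ for $i<j$, where $p_{ij}=\rho X_i^TX_j$. We call $\Delta=n\rho$ the *degree scale*.

The dense case is $\rho=1$. We treat $d$ as known, and $\rho$ as known except in Section 3.5. We use one result on random matrices.

**Lemma 1** (Lei and Rinaldo, 2015, Theorem 5.2). *Let a graph on $n$ vertices have independent edges, each of probability at most $\Delta/n$, where $\Delta\ge\log n$. For an absolute constant $C$, its adjacency matrix satisfies $\|A-\mathbb EA\|\le C\sqrt\Delta$ with probability at least $1-n^{-2}$.*

### 2.3 Bootstrapping U-statistics

For a bounded symmetric kernel $h:(\mathbb R^d)^m\to\mathbb R$, define
$$
U_n(v)=\binom nm^{-1}\sum_{c\in\mathcal C_m^n}v_c\,h(X_c),
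$$
and write $U_n$ when all weights equal one. Let $\theta=\theta(F)=\mathbb EU_n$, $h_1(x)=\mathbb Eh(x,X_2,\dots,X_m)$ and $\zeta_1=\operatorname{Var}h_1(X_1)$. Hoeffding's decomposition (Serfling, 1980, Chapter 5) gives
$$
\Big\|U_n-\theta-\frac mn\sum_i\big(h_1(X_i)-\theta\big)\Big\|_2\le\frac Cn, \tag{2}
$$
where $C$ depends only on $m$ and $\sup|h|$. Hence the law of $\sqrt n(U_n-\theta)$ approaches $\mathcal N(0,m^2\zeta_1)$ in $d_{BL}$, uniformly in $F$.

A weighted bootstrap replicate is $U_n^*=U_n(\mathbb W)$, with $\mathbb W$ independent of $(A,X)$. Let $(N_1,\dots,N_n)$ be the counts in $n$ uniform draws from $[n]$. Two standard choices are the product and additive weights
$$
\mathbb W_c=\prod_{i\in c}N_i,\qquad \mathbb W_c=1+\sum_{i\in c}(N_i-1); \tag{3}
$$
see Bickel and Freedman (1981) and Bose and Chatterjee (2018).

## 3 Bootstrapping U-statistics with Hölder Kernels

### 3.1 Kernels: assumptions and examples

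As in Levin and Levina (2019), the kernel must respect the rotational non-identifiability of the model.

**Assumption U1.** The kernel $h$ is measurable and symmetric, and $h(Qx_1,\dots,Qx_m)=h(x_1,\dots,x_m)$ for every orthogonal $Q$.

For $s>0$, call $h$ *$s$-smooth on a set* $\mathcal K\subset\mathbb R^{md}$, with constant $B$, if $|h|\le B$ everywhere and the following holds. For each $x\in\mathcal K$ there is a polynomial $P_x$ of degree less than $s$, with coefficients bounded by $B$, such that
$$
|h(x+u)-P_x(u)|\le B\|u\|^s\qquad\text{for all }u\in\mathbb R^{md}.
$$

**Assumption U2.** The kernel $h$ is $s$-smooth on $(\operatorname{supp}F)^m$ with constant $B$.

Any bounded kernel that is Hölder of order $s$ near $(\operatorname{supp}F)^m$ qualifies. An unbounded kernel can be truncated at a level it does not reach near that set, which leaves $U_n$ unchanged. In particular, the smoothness assumption of Levin and Levina gives U2 with $s=2$.

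**Example 1 (Energy statistics).** The kernel $\|x-y\|^a$, for $1\le a<2$, has $s=a$. It is not twice differentiable on the diagonal.

**Example 2 (Strong ties).** The kernel $(x^Ty-t)_+$ measures the excess of connection strengths over a level $t$. It has $s=1$.

**Example 3 (Smooth kernels).** Kernels for subgraph densities and degree moments, and the Gaussian kernel $\exp(-\|x-y\|^2)$, satisfy U2 for every $s$. For these, (1) holds with a suitable $s$ as soon as $\Delta\ge n^\varepsilon$ for some $\varepsilon>0$.

The plug-in statistic cannot handle these ranges, even for an Erdős–Rényi graph.

**Proposition 1.** *Let $d=1$, let $F$ be a point mass in $(0,1)$, and let $\Delta\ge\log n$. Let $\hat X$ be the one-dimensional adjacency spectral embedding of $A$, divided by $\sqrt\rho$. For $h(x,y)=|x-y|^a$ with $a\ge1$, the U-statistic $\hat U_n$ computed from $\hat X$ satisfies $\hat U_n-U_n\ge b\,\Delta^{-a/2}$ with probability tending to one, for a constant $b=b(a,F)>0$.*

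The proof is in Appendix D. For $a=1$, the plug-in error is never $o(n^{-1/2})$. For $a=2$, it can be so only if $\Delta\gg\sqrt n$. The sparse plug-in statement in Theorem 3 of the arXiv version of Levin and Levina (2019) therefore needs a degree condition of this kind.

### 3.2 A bias-corrected U-statistic

We first smooth the kernel. Fix a function $\psi$ on $\mathbb R^{md}$ whose Fourier transform $\int e^{-i\omega^Tu}\psi(u)\,du$ is real, even and infinitely differentiable, equals one near the origin, and vanishes outside $[-\frac12,\frac12]^{md}$. For a frequency cutoff $\Omega\ge1$, put
$$
g(y)=\int h(y-u/\Omega)\,\psi(u)\,du,\qquad L=\lceil\log n\rceil .
$$

Divide $[n]$ into $m+3$ fixed blocks whose sizes differ by at most one. Assign to each tuple $c$ the first three blocks $(I,J,S)$ that it does not meet. For each such triple, let $T=[n]\setminus(I\cup J\cup S)$ and carry out three steps.

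**Step 1 (Linear embedding).** Let the columns of $V$ be the top $d$ right singular vectors of $A_{SI}$. Let $w_j$, $j\in S$, be the rows of $A_{SI}V/(\rho\sqrt{|I|})$, each projected onto $\mathbb B$. Set
$$
\hat G=\frac1{\rho|S|^2}\sum_{j,k\in S}A_{jk}w_jw_k^T,\qquad a_j=\frac{\hat G^{-1/2}w_j}{\rho|S|}\quad(j\in S),
$$
with $a_j=0$ if $\hat G$ is not positive definite. Define $a_j$ for $j\in J$ in the same way, with $J$ in place of $S$.

**Step 2 (Pilot estimates).** For $i\in S\cup T$, let $Y_i=\sum_{j\in J}A_{ij}a_j$. For $i\in T$ and $j\in S$, let
$$
\hat p_{ij}=\rho Y_i^TY_j,\qquad y_i=\sum_{j\in S}\hat p_{ij}a_j .
$$

**Step 3 (Correction).** For a tuple $c=(i_1,\dots,i_m)$ assigned to the triple, expand the following polynomial in $z=(z_1,\dots,z_m)\in\mathbb C^{md}$:
$$
\Phi_c(z)=\prod_{k=1}^m\prod_{j\in S}\Big(1+(A_{i_kj}-\hat p_{i_kj})\,a_j^Tz_k\Big)=\sum_\alpha\Phi_{c,\alpha}z^\alpha .
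$$
Here $\alpha$ ranges over multi-indices. Define
$$
\tilde h_c=\sum_{|\alpha|\le L}\Phi_{c,\alpha}\,\partial^\alpha g(y_c),\qquad
\tilde U_n(v)=\binom nm^{-1}\sum_{c\in\mathcal C_m^n}v_c\tilde h_c .
$$
Write $\tilde U_n$ for unit weights, and $\tilde U_n^*=\tilde U_n(\mathbb W)$.

The motivation is as follows. Step 1 makes $Z_i=\sum_{j\in S}p_{ij}a_j$ a rotated copy of $X_i$, up to an error of order $(n\Delta)^{-1/2}$. The conditional mean of $\Phi_c(z)$ is close to $\exp((Z_c-y_c)^Tz)$. So $\tilde h_c$ is nearly unbiased for the Taylor expansion of $g(Z_c)$ around $y_c$. Every tuple receives an estimate, so the splitting discards no term of $U_n$.

### 3.3 Consistency of the corrected bootstrap

Our main bound holds for arbitrary weights. Proofs for this section are in Appendix B.

**Theorem 1.** *Fix $q\ge2$. There are constants $\kappa_0>0$, depending only on $d,m,\lambda,q$, and $C,n_0$, depending also on $s,B,\psi$, with the following property. Let $F\in\mathcal F_\lambda$, let $h$ satisfy U1 and U2, and suppose that*
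$$
n\ge n_0,\qquad\Delta\ge\log n,\qquad1\le\Omega\le\kappa_0\sqrt{\Delta\log n}.
$$
*Put $\eta_n=(n\Delta)^{-1/2}+n^{-1/4}\Omega^{-s}$. Then for all weights $v$ that are conditionally independent of $A$ given $X$, and all $t>0$,*
$$
\mathbb P\Big(|\tilde U_n(v)-U_n(v)|>\|v\|_{\rm rms}\,(C\Omega^{-s}+t\eta_n)\Big)\le Ct^{-q}+Cn^{-2}.
$$

Condition (1) says exactly that $\Omega$ can be chosen with
$$
n^{1/(2s)}\ll\Omega\ll\sqrt{\Delta\log n}. \tag{4}
$$
One choice is $\Omega=(n^{1/s}\Delta\log n)^{1/4}$, which does not involve $\lambda$ or $B$. In the next two results, "uniformly" means over all $F\in\mathcal F_\lambda$ and all kernels satisfying U1 and U2 with given $s$ and $B$.

**Corollary 1.** *Let $F\in\mathcal F_\lambda$, and let $h$ satisfy U1 and U2.*

1. *Let $\Delta\ge\log n$, $q=2$ and $\Omega=\kappa_0\sqrt{\Delta\log n}$, and truncate $\tilde U_n$ to $[-B,B]$. For large $n$, uniformly,*
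$$
\mathbb E|\tilde U_n-U_n|\le C\big\{(\Delta\log n)^{-s/2}+(n\Delta)^{-1/2}\big\}.
$$
2. *Under (1) and (4), $\sqrt n(\tilde U_n-U_n)\to0$ almost surely, and uniformly in probability. The law of $\sqrt n(\tilde U_n-\theta)$ approaches $\mathcal N(0,m^2\zeta_1)$ in $d_{BL}$, uniformly.*

The cutoff in part 1 does not depend on $s$, so the rate is attained without knowing the smoothness.

**Theorem 2.** *Let $F\in\mathcal F_\lambda$, let $h$ satisfy U1 and U2, and assume (1) and (4).*

1. *If $(\sqrt n\,\Omega^{-s}+\Delta^{-1/2})\|\mathbb W\|_{\rm rms}\to0$ in probability, then $\sqrt n(\tilde U_n^*-U_n^*)\to0$ in probability, uniformly. This applies whenever $\|\mathbb W\|_{\rm rms}=O_P(1)$.*
2. *For either choice of weights in (3),*
$$
d_{BL}\Big(\mathcal L\big(\sqrt n(\tilde U_n^*-\tilde U_n)\mid A\big),\ \mathcal N(0,m^2\zeta_1)\Big)\to0
$$
*in probability, uniformly. Percentile intervals for $\theta$ therefore have asymptotically exact coverage, uniformly when $\zeta_1$ is bounded away from zero.*

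**Remark 1 (Weights).** For $\rho=1$, $s=2$ and $\Omega=\sqrt n$, part 1 requires only $\|\mathbb W\|_{\rm rms}=o_P(\sqrt n)$. This is weaker than the condition $\max_c|\mathbb W_c|=o(\sqrt n/\log^2n)$ of Levin and Levina.

### 3.4 Computational concerns

The construction uses a bounded number of rank-$d$ singular value decompositions. The factor of $\Phi_c$ belonging to one vertex, truncated at degree $L$, can be computed in $O(nL^d)$ operations and reused across tuples. Each $\tilde h_c$ then needs $O(L^{md})$ derivatives of $g$, which are integrals of fixed dimension. These computations are done once. With the additive weights in (3), each replicate costs $O(n)$ further operations.

### 3.5 Unknown sparsity

When $\rho$ is unknown, the scale of the positions is not identified. Following Levin and Levina, we fix it by making the mean inner product equal to one. The oracle statistic becomes
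$$
U_n^\circ=\binom nm^{-1}\sum_ch(X_c/\mu_n),\qquad\mu_n^2=\binom n2^{-1}\sum_{i<j}X_i^TX_j .
$$
Its replicate $U_n^{\circ*}$ inserts the product weights (3) in both sums.

Let $\hat\rho=\binom n2^{-1}\sum_{i<j}A_{ij}$. Let $\bar\rho$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min(1,2\hat\rho/\lambda^2)$. Let $\gamma$ be $\sqrt{\bar\rho/\hat\rho}$, rounded to a multiple of $1/n$. Define $\check U_n$ by applying Section 3.2 to the kernel $h(\gamma\,\cdot)$, with $\bar\rho$ in place of $\rho$ and $\Omega=(n^{1+1/s}\bar\rho\log n)^{1/4}$.

Define $\check U_n^*$ likewise, using product weights and replacing $\hat\rho$ in $\gamma$ by $\hat\rho^*=\binom n2^{-1}\sum_{i<j}N_iN_jA_{ij}$. If $\hat\rho$ or $\hat\rho^*$ vanishes, set the affected statistic to zero.

**Theorem 3.** *Let $F\in\mathcal F_\lambda$, and let $h$ satisfy U1 and be $s$-smooth on $\mathbb R^{md}$. Under (1), both $\sqrt n(\check U_n-U_n^\circ)$ and $\sqrt n(\check U_n^*-U_n^{\circ*})$ tend to zero in probability.*

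Unlike the sparse results of Levin and Levina, this does not require a homogeneous kernel.

## 4 Optimality of the Rate and the Threshold

For each $s$, one kernel gives all our lower bounds. Put $t_-=\sqrt{\lambda d}$, $t_+=(1+t_-)/2$ and $t_0=(t_-+t_+)/2$, and define
$$
h^{(s)}(x_1,\dots,x_m)=\frac1m\sum_{k=1}^m\big(\min(\|x_k\|,2)-t_0\big)_+^s .
$$
This kernel satisfies U1. It is $s$-smooth on $\mathbb B^m$, because $t_+^s:=\max(t,0)^s$ is locally Hölder of order $s$ as a function of $t$, and each summand vanishes near $x_k=0$. To avoid confusion with the endpoint $t_+$, we write $\phi(t)=\max(t,0)^s$ from now on.

An estimator $\hat\theta_n$ is any function of $A$, and it may use $\rho$, $d$, $\lambda$ and the kernel. Proofs are in Appendix C.

**Theorem 4.** *For the kernel $h^{(s)}$, all large $n$, and all $\Delta\in[\log n,n]$,*
$$
\inf_{\hat\theta_n}\sup_{F\in\mathcal F_\lambda}\mathbb E|\hat\theta_n-U_n|\ge\kappa\big\{(\Delta\log n)^{-s/2}+(n\Delta)^{-1/2}\big\}.
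$$

This matches Corollary 1. The next result shows that (1) is the exact condition for oracle inference, including at the boundary $\Delta\log n\asymp n^{1/s}$.

**Theorem 5.** *Let $s>0$, and let $\rho_n\in(0,1]$ be any sequence. Consider the kernels that satisfy U1 and are $s$-smooth on $\mathbb B^m$. The following are equivalent.*

- *(a) Condition (1) holds.*
- *(b) For every such kernel, some estimator satisfies $\sqrt n(\hat\theta_n-U_n)\to0$ in probability, uniformly over $\mathcal F_\lambda$.*
- *(c) For every such kernel, there is an estimator for which the law of $\sqrt n(\hat\theta_n-\theta)$ approaches $\mathcal N(0,m^2\zeta_1)$ in $d_{BL}$, uniformly over $\mathcal F_\lambda$.*

*Moreover, suppose that $\liminf\Delta\log n/n^{1/s}=0$. Then for the kernel $h^{(s)}$ and any sequence of estimators, there is a fixed $F\in\mathcal F_\lambda$ for which $\sqrt n(\hat\theta_n-\theta(F))$ is not bounded in probability.*

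The last statement applies to dense graphs whenever $s<1$. So in the original setting of Levin and Levina, with $\rho=1$ and $F$ fixed, the required smoothness can be lowered from two to one, and no further.

## 5 Discussion and Conclusion

For Hölder kernels, we have found the optimal error for recovering a latent U-statistic, and the exact degree condition for matching the oracle. Under that condition, standard weighted bootstraps remain valid after each kernel value is replaced by its corrected version.

The necessity of (1) concerns the whole smoothness class, and particular kernels, such as polynomials, may need fewer edges. When $\zeta_1=0$, our error bounds still hold, but we obtain no nondegenerate limit law. We also do not address the resampling of whole networks. Finally, the results are asymptotic and we report no experiments. Choosing $\Omega$ and $L$ at moderate $n$ is a natural next question.

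## References

Agterberg, J., Tang, M. and Priebe, C. (2020). Nonparametric two-sample hypothesis testing for low-rank random graphs of differing sizes. arXiv:2012.09828.

Anandkumar, A., Ge, R., Hsu, D. and Kakade, S. (2014). A tensor approach to learning mixed membership community models. *J. Mach. Learn. Res.* 15.

Bhattacharyya, S. and Bickel, P. (2015). Subsampling bootstrap of count features of networks. *Ann. Statist.* 43.

Bickel, P. and Freedman, D. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

Bose, A. and Chatterjee, S. (2018). *U-Statistics, $M_m$-Estimators and Resampling*. Springer.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

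Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, M., Fernández-Val, I. and Weidner, M. (2021). Nonlinear factor models for network and panel data. *J. Econometrics* 220.

DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.

Green, A. and Shalizi, C. (2022). Bootstrapping exchangeable random graphs. *Electron. J. Stat.* 16.

Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. arXiv:1802.08405.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

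Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Levin, K. and Levina, E. (2019). Bootstrapping networks with latent space structure. arXiv:1907.10821. Journal version: *Electron. J. Stat.* (2025). Theorem numbers refer to the arXiv version.

Levin, K., Roosta, F., Tang, M., Mahoney, M. and Priebe, C. (2021). Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. *J. Mach. Learn. Res.* 22.

Li, W., Chakraborty, N. and Lunde, R. (2025). Assumption-lean inference for network-linked data. arXiv:2510.00287.

Lunde, R. and Sarkar, P. (2023). Subsampling sparse graphons under minimal assumptions. *Biometrika* 110.

Serfling, R. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

Shao, Z. and Le, C. M. (2024). Parametric bootstrap for fixed edge-probability network models. arXiv:2402.01866.

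Tang, M., Athreya, A., Sussman, D., Lyzinski, V. and Priebe, C. (2017). A nonparametric two-sample hypothesis testing problem for random graphs. *Bernoulli* 23.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. ICML*.

Zhang, Y. and Xia, D. (2022). Edgeworth expansions for network moments. *Ann. Statist.* 50.

Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. Preprint.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. Preprint.

# Appendix

## A Technical Results

In this appendix $n$ is large, $\Delta\ge\log n$, and
$$
\delta=\sqrt{\log n/\Delta}\le1 .
$$
The letter $K\ge1$ denotes constants that depend only on $d,m,\lambda,q$.

Call $X$ *regular* if $X_S^TX_S/|S|\succeq(\lambda/2)\mathrm{Id}$ for every block $S$. By Hoeffding's inequality applied entrywise, this fails with probability at most $Ke^{-n/K}$. In Lemmas 2–4 we condition on a regular $X$ and fix a triple $(I,J,S)$.

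**Lemma 2.** *Let $\Gamma=\rho\sum_{j\in S}a_jX_j^T$. There are an event of probability at least $1-Kn^{-2}$ and an orthogonal matrix $Q$, both determined by $A_{SI}$ and $A_{SS}$, such that on this event*
$$
\max_{j\in S}\|a_j\|\le\frac K\Delta,\qquad \epsilon:=\|\Gamma-Q\|\le\frac{K\log n}{\sqrt{n\Delta}} .
$$
*If $\epsilon$ is set to zero off the event, then $\|\epsilon\|_q\le K(n\Delta)^{-1/2}$. The same statements hold with $J$ in place of $S$.*

*Proof.* By Lemma 1, we may work on the event $\|A_{SI}-\rho X_SX_I^T\|\le K\sqrt\Delta$. Put
$$
W^0=\frac{A_{SI}V}{\rho\sqrt{|I|}},\qquad H=\frac{X_I^TV}{\sqrt{|I|}},
$$
and let $W$ have rows $w_j$. Then $\|W^0-X_SH\|_F\le K\sqrt{n/\Delta}$. Since $\|H\|\le1$, the rows of $X_SH$ lie in $\mathbb B$. Projection onto $\mathbb B$ is a contraction, so also $\|W-X_SH\|_F\le K\sqrt{n/\Delta}$.

By regularity and Weyl's inequality,
$$
\sigma_d(W^0)=\frac{\sigma_d(A_{SI})}{\rho\sqrt{|I|}}\ge\frac\lambda2\sqrt{|S|}-K\sqrt{n/\Delta}.
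$$
As $\sigma_d(X_SH)\le\sqrt{|S|}\,\sigma_d(H)$, it follows that $\sigma_d(H)\ge\lambda/4$. The matrix $M=W^TX_S/|S|$ is within $K\Delta^{-1/2}$ of $H^TX_S^TX_S/|S|$. Hence $\sigma_d(M)\ge\lambda^2/16$. Also $\|M\|\le1$. Put
$$
G=MM^T=\frac1{|S|^2}\sum_{j,k\in S}(X_j^TX_k)\,w_jw_k^T,\qquad Q=G^{-1/2}M .
$$
Then $Q$ is orthogonal.

Now condition on $A_{SI}$, which fixes the $w_j$. The mean of $\hat G$ is $G$ without the terms $j=k$. Those terms have total norm at most $1/|S|\le K(n\Delta)^{-1/2}$. Each entry of $\hat G-\mathbb E\hat G$ is a sum of independent centered variables bounded by $K/(n\Delta)$, with total variance at most $K/(n\Delta)$. Bernstein's inequality gives
$$
\mathbb P\big(\|\hat G-G\|>Kt(n\Delta)^{-1/2}\mid A_{SI}\big)\le Ke^{-t},\qquad t\ge1. \tag{5}
$$

Take $t=2\log n$. On the resulting event, $\hat G\succeq G/2\succeq K^{-1}\mathrm{Id}$, which bounds the $a_j$. The inverse square root is Lipschitz on this set of matrices, and $\Gamma=\hat G^{-1/2}M$. Thus $\epsilon\le K\|\hat G-G\|$. Both bounds on $\epsilon$ now follow from (5). ∎

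For $i\in T$, put $Z_i=\Gamma X_i=\sum_{j\in S}p_{ij}a_j$. Let $\mathcal G$ be the $\sigma$-field generated by all edge indicators except those between $T$ and $S$. All quantities in Steps 1 and 2 are $\mathcal G$-measurable.

**Lemma 3.** *There is an event $\mathcal E\in\mathcal G$ of probability at least $1-Kn^{-2}$ on which the bounds of Lemma 2 hold and*
$$
\max_{i\in T,\,j\in S}|\hat p_{ij}-p_{ij}|\le K\rho\delta,\qquad\max_{c\subset T}|y_c-Z_c|_1\le K\delta .
$$

*Proof.* Apply Lemma 2 to $J$, obtaining $\Gamma'$ and $Q'$, and condition on $A_{JI}$ and $A_{JJ}$ in its event. For $i\in S\cup T$,
$$
Y_i-\Gamma'X_i=\sum_{j\in J}(A_{ij}-p_{ij})a_j .
$$
The summands are independent, centered and bounded by $K/\Delta$, and their total variance is at most $K/\Delta$. By Bernstein's inequality and a union bound, all these sums have norm at most $K(\delta+\delta^2)$ with probability at least $1-Kn^{-2}$. Then $\|Y_i-Q'X_i\|\le K\delta$, which gives the first bound. The second follows from $y_i-Z_i=\sum_{j\in S}(\hat p_{ij}-p_{ij})a_j$. ∎

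**Lemma 4.** *Condition on $\mathcal G$, and suppose that $\mathcal E$ holds. For a tuple $c\subset T$, let $\bar\Phi_c=\mathbb E\Phi_c$ and $E_c(z)=\exp((Z_c-y_c)^Tz)$. If $1\le R\le\sqrt{\Delta\log n}$ and $|z|_\infty\le R$, then*
$$
|\bar\Phi_c(z)-E_c(z)|\le\frac Kn\,e^{KR\delta},\qquad
\|\Phi_c(z)-\bar\Phi_c(z)\|_q\le K\min\Big(1,\frac R{\sqrt\Delta}\Big)e^{KR\delta}.
$$

*Proof.* Index the at most $mn$ factors of $\Phi_c$ by pairs $e=(i_k,j)$. Put $u_e=a_j^Tz_k$ and $\beta_e=(p_e-\hat p_e)u_e$. Then
$$
|u_e|\le KR/\Delta,\qquad|\beta_e|\le KR\delta/n .
$$
By independence, $\bar\Phi_c=\prod_e(1+\beta_e)$, whereas $E_c=\prod_e\exp(\beta_e)$. Replacing one factor at a time gives
$$
|\bar\Phi_c-E_c|\le\frac12\sum_e|\beta_e|^2\,\exp\Big(\sum_e|\beta_e|\Big)\le\frac{K(R\delta)^2}ne^{KR\delta}.
$$
Absorbing $(R\delta)^2$ into the exponential proves the first bound.

For the second, consider the random polynomial
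$$
f(t)=\prod_e\big(1+\beta_e+t(A_e-p_e)u_e\big),\qquad t\in\mathbb C .
$$
It satisfies $f(1)=\Phi_c(z)$ and $f(0)=\bar\Phi_c(z)$. Let $|t|=\tau:=2\max(1,\sqrt\Delta/R)$. Since $R/\Delta\le\delta$, we have
$$
|tu_e|^2\le K\Big(\frac{R^2}{\Delta^2}+\frac1\Delta\Big)\le K,\qquad \sum_e\rho|tu_e|^2\le K(R\delta+1).
$$
The $\beta_e$ are also bounded. For $q\ge2$, the function $w\mapsto|w|^q$ on $\mathbb C=\mathbb R^2$ has bounded second derivatives on bounded sets. Expand it around $1+\beta_e$. The linear term has mean zero, so
$$
\mathbb E\big|1+\beta_e+t(A_e-p_e)u_e\big|^q\le|1+\beta_e|^q+K\rho|tu_e|^2\le\exp\big(q|\beta_e|+K\rho|tu_e|^2\big).
$$
Multiplying over $e$ gives $\|f(t)\|_q\le Ke^{KR\delta}$. Finally,
$$
f(1)-f(0)=\frac1{2\pi i}\oint_{|t|=\tau}\frac{f(t)}{t(t-1)}\,dt .
$$
By Minkowski's inequality, the $L^q$ norm of this is at most $Ke^{KR\delta}/(\tau-1)$, which proves the second bound. ∎

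The next lemma controls all derivatives of $g$ with one constant.

**Lemma 5.** *If $h$ is $s$-smooth at $x$ with constant $B$, then for every $y$ and every multi-index $\alpha$,*
$$
\big|\partial^\alpha g(y)-(\partial^\alpha P_x)(y-x)\big|\le C\,\Omega^{|\alpha|}\big(\|y-x\|+\Omega^{-1}\big)^s ,
$$
*where $C$ does not depend on $\alpha$.*

*Proof.* The Fourier transform of $\partial^\alpha\psi$ is $(i\omega)^\alpha\hat\psi(\omega)$, and it is supported in $[-\frac12,\frac12]^{md}$. Its derivatives of order at most $k$ are bounded by $C_k(1+|\alpha|)^k2^{-|\alpha|}$, hence uniformly in $\alpha$. So $|\partial^\alpha\psi(u)|\le C_k'(1+\|u\|)^{-k}$ for every $k$, and
$$
\sup_\alpha\int(1+\|u\|)^s|\partial^\alpha\psi(u)|\,du<\infty .
$$
Since $\hat\psi=1$ near zero, convolution with $\psi$ reproduces polynomials. With $r(w)=h(w)-P_x(w-x)$, the difference in the statement is therefore
$$
\Omega^{|\alpha|}\int r(y-u/\Omega)\,\partial^\alpha\psi(u)\,du .
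$$
Now use $|r(y-u/\Omega)|\le B(\|y-x\|+\Omega^{-1})^s(1+\|u\|)^s$. ∎

**Lemma 6.** *Let $(\xi_c)_{c\in\mathcal C_m^n}$ be centered, with $\|\xi_c\|_q\le\sigma$ and $q\ge2$. Suppose that variables indexed by pairwise disjoint tuples are mutually independent. Then for fixed $v$,*
$$
\Big\|\binom nm^{-1}\sum_cv_c\xi_c\Big\|_q\le K\sigma n^{-1/2}\|v\|_{\rm rms}.
$$

*Proof.* We use the averaging device of Hoeffding (1963). Cut a uniformly random permutation of $[n]$ into $n'=\lfloor n/m\rfloor$ disjoint tuples $c_1,\dots,c_{n'}$. The average in question is the mean, over permutations, of $\frac1{n'}\sum_lv_{c_l}\xi_{c_l}$. For a fixed permutation, the Marcinkiewicz–Zygmund and Minkowski inequalities bound the $L^q$ norm of this sum by $K\sigma(\sum_lv_{c_l}^2)^{1/2}/n'$. Average over permutations and apply Jensen's inequality. ∎

## B Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Condition on a regular $X$ and on $v$. By scaling, assume $\|v\|_{\rm rms}=1$. The number of triples is bounded, so it suffices to treat the tuples assigned to one triple. Fix $K$ for which Lemmas 3 and 4 hold, and set $\kappa_0=1/(16K)$. Then
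$$
K\Omega\delta\le\tfrac1{16}\log n,\qquad e^{2K\Omega\delta}\le n^{1/8}. \tag{6}
$$

Condition on $\mathcal G$ and work on $\mathcal E$. Fix a tuple $c$, and put $x=(QX_{i_1},\dots,QX_{i_m})$. By U1, $h(x)=h(X_c)$, and $h$ is $s$-smooth at $x$ with constant $CB$. We have $\|Z_c-x\|\le C\epsilon$, and the segment from $y_c$ to $Z_c$ lies within $C\delta$ of $x$. Since $\delta\le\log n/\Omega$, Lemma 5 shows that on this segment
$$
|\partial^\alpha g|\le C\,\mathbf 1\{|\alpha|<s\}+C\,\Omega^{|\alpha|-s}\log^sn\qquad\text{for all }\alpha. \tag{7}
$$

For an entire function $\Psi(z)=\sum_\alpha\Psi_\alpha z^\alpha$, possibly random, define
$$
\Lambda(\Psi)=\sum_{|\alpha|\le L}\Psi_\alpha\,\partial^\alpha g(y_c),\qquad \mathcal M_\Psi(R)=\sup_{|z|_\infty\le R}\|\Psi(z)\|_q .
$$
Cauchy's formula and Minkowski's inequality give $\|\Psi_\alpha\|_q\le R^{-|\alpha|}\mathcal M_\Psi(R)$. Use $R=1$ for the first term of (7) and $R=2\Omega$ for the second. Since $\sum_\alpha2^{-|\alpha|}=2^{md}$, this yields
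$$
\|\Lambda(\Psi)\|_q\le C\mathcal M_\Psi(1)+C\Omega^{-s}(\log^sn)\,\mathcal M_\Psi(2\Omega). \tag{8}
$$

As $\tilde h_c=\Lambda(\Phi_c)$, we can write
$$
\tilde h_c-h(X_c)=\Lambda(\Phi_c-\bar\Phi_c)+\Lambda(\bar\Phi_c-E_c)+\big[\Lambda(E_c)-g(Z_c)\big]+\big[g(Z_c)-h(x)\big].
$$
We bound the four terms in turn.

*First term.* The variable $\xi_c=\Lambda(\Phi_c-\bar\Phi_c)$ is centered. Lemma 4, (6) and (8) give
$$
\|\xi_c\|_q\le C\big(\Delta^{-1/2}+n^{1/4}\Omega^{-s}\big).
$$

*Second term.* The same three results bound it by $C/n+C\Omega^{-s}n^{-7/8}\log^sn\le C(n^{-1}+\Omega^{-s})$.

*Third term.* The quantity $\Lambda(E_c)$ is the Taylor polynomial of $g$ at $y_c$ of degree $L$, evaluated at $Z_c$. For large $n$ we have $L+1>s$. By (7) and Lemma 3, the remainder is at most
$$
C\Omega^{-s}(\log^sn)\frac{(K\Omega\delta)^{L+1}}{(L+1)!}\le C\Omega^{-s}(\log^sn)\Big(\frac e{16}\Big)^{L+1}\le C\Omega^{-s}.
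$$

*Fourth term.* Lemma 2 gives $\epsilon\Omega\le Kn^{-1/2}\log^{3/2}n\le C$. Since $P_x(0)=h(x)$, Lemma 5 with $\alpha=0$ bounds this term by $C(\epsilon+\Omega^{-s})$.

Set $\xi_c=0$ for tuples assigned to other triples, and put $\Xi=\binom nm^{-1}\sum_cv_c\xi_c$. Given $\mathcal G$, the variable $\xi_c$ depends only on the edges from $c$ to $S$. Lemma 6 therefore gives $\|\Xi\mathbf 1_{\mathcal E}\|_q\le C\eta_n$.

The average of $|v_c|$ is at most one. So on $\mathcal E$, the contribution of the triple to $\tilde U_n(v)-U_n(v)$ is at most
$$
C\Omega^{-s}+\big(C/n+C\epsilon+|\Xi|\big)
$$
in absolute value. By Lemma 2 and $1/n\le(n\Delta)^{-1/2}$, the expression in parentheses, restricted to $\mathcal E$, has $L^q$ norm at most $C\eta_n$. Apply Markov's inequality, and add the probabilities that $X$ is not regular or that one of the events $\mathcal E$ fails. ∎

**Proof of Corollary 1.** Truncation does not increase the error, and it bounds the error by $2B$. Integrating the tail bound of Theorem 1 gives $\mathbb E|\tilde U_n-U_n|\le C(\Omega^{-s}+\eta_n+n^{-2})$, which proves part 1.

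For part 2, condition (1) forces $s\ge1$, and it implies $\Delta\ge\log n$ for large $n$. By (4), $\sqrt n\,\Omega^{-s}\to0$, and eventually
$$
\sqrt n\,\eta_n\le\Delta^{-1/2}+n^{-1/4}\le2n^{-1/(4s)} .
$$
Apply Theorem 1 with $q=8s$ and $t=\varepsilon n^{1/(4s)}/4$. For every $\varepsilon>0$ and all large $n$,
$$
\mathbb P\big(\sqrt n\,|\tilde U_n(v)-U_n(v)|>\varepsilon\|v\|_{\rm rms}\big)\le C_\varepsilon n^{-2}. \tag{9}
$$
The claims follow from the Borel–Cantelli lemma and (2). ∎

**Proof of Theorem 2.** Part 1 is Theorem 1 with $v=\mathbb W$.

The counts $N_i$ have bounded moments of each order, so both weights in (3) satisfy $\mathbb E\|\mathbb W\|_{\rm rms}^2\le C$. By part 1 and Corollary 1,
$$
\sqrt n(\tilde U_n^*-\tilde U_n)=\sqrt n(U_n^*-U_n)+o_P(1).
$$
The left side has the same conditional law given $A$ as given $(A,X)$. It therefore suffices to prove part 2 for the oracle, conditionally on $X$. We include the classical argument to show that it is uniform.

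Let $U_{ni}=\binom{n-1}{m-1}^{-1}\sum_{c\ni i}h(X_c)$. For additive weights, we have exactly
$$
U_n^*-U_n=\frac mn\sum_i(N_i-1)U_{ni}. \tag{10}
$$
For product weights, $U_n^*$ is the U-statistic of a sample from the empirical distribution $F_n$, with the terms containing a repeated index deleted. The expected fraction of deleted terms is $O(1/n)$. Under $F_n$, the mean of the kernel is $U_n+O(1/n)$, and its first projection at $X_i$ is $U_{ni}+O(1/n)$. Applying (2) under $F_n$ shows that (10) holds up to $O_P(1/n)$.

Given $X$, the right side of (10) is $m$ times a centered mean of $n$ independent draws from the bounded numbers $U_{ni}$. Since $\mathbb E(U_{ni}-h_1(X_i))^2\le C/n$, their empirical variance is $\zeta_1+o_P(1)$, uniformly. The central limit theorem for bounded summands gives the asserted convergence. The coverage statement follows from this and Corollary 1. ∎

**Proof of Theorem 3.** Put $\mu^2=\mathbb EX_1^TX_2$. Then
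$$
1\ge\mu^2\ge\mathbb E(X_1^TX_2)^2=\|\mathbb EX_1X_1^T\|_F^2\ge\lambda^2 .
$$
Both $\mu_n^2$ and its weighted version $\mu_n^{*2}$ converge to $\mu^2$ in probability. Computing variances given $X$ and the counts $N_i$ shows that
$$
\hat\rho/\rho=\mu_n^2+O_P\big((n\Delta)^{-1/2}\big),\qquad\hat\rho^*/\rho=\mu_n^{*2}+O_P\big((n\Delta)^{-1/2}\big). \tag{11}
$$
So with probability tending to one, $\bar\rho\in[\rho,8\rho/\lambda^2]$, and both values of $\gamma$ lie in $[1/2,5/\lambda^2]$. This leaves $O(n)$ possible pairs $(\bar\rho,\gamma)$.

Fix one such pair. The graph $A$ follows Definition 1 with sparsity $\bar\rho$ and positions $X_i'=\sqrt{\rho/\bar\rho}\,X_i$, whose distribution lies in $\mathcal F_{\lambda^3/8}$. The kernels $h(\gamma\,\cdot)$ are $s$-smooth with a common constant. Thus (9) applies, and a union bound makes it hold for all pairs at once, with failure probability $O(1/n)$. In particular,
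$$
\check U_n=\binom nm^{-1}\sum_ch(\gamma X_c')+o_P(n^{-1/2}).
$$
By (11), $\max_i\|\gamma X_i'-X_i/\mu_n\|=O_P((n\Delta)^{-1/2})=o_P(n^{-1/2})$. The kernel is Lipschitz because $s\ge1$, so the first claim follows. The second follows in the same way, since $\|\mathbb W\|_{\rm rms}=O_P(1)$. ∎

## C Proofs of Theorems 4 and 5

For a probability measure $\nu$ on $[t_-,t_+]$, let $F_\nu$ be the law of a vector whose length has law $\nu$ and whose direction is an independent, uniformly chosen standard basis vector. Then $F_\nu\in\mathcal F_\lambda$, and for the kernel $h^{(s)}$,
$$
\theta(F_\nu)=\int\phi(t-t_0)\,d\nu(t).
$$
Let $\mathbb P_\nu$ be the corresponding law of $A$. In this appendix $\Delta\in(0,n]$ is arbitrary. Put
$$
\Delta'=\max(\Delta,\log n),\qquad \ell_n=\kappa_1\sqrt{\log n/\Delta'},\qquad\kappa_1=\min\big(t_+-t_0,\ e^{-4}\sqrt{t_0(1-t_0)}\big).
$$

**Lemma 7.** *Suppose that $\nu_1-\nu_0$ is supported in $[t_0-\ell_n,t_0+\ell_n]$ and annihilates all polynomials of degree at most $L$. Then $d_{TV}(\mathbb P_{\nu_0},\mathbb P_{\nu_1})\le n^{-2}$.*

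*Proof.* Change the law of the lengths from $\nu_0$ to $\nu_1$ one vertex at a time. At the step for vertex $i$, reveal all directions and all other lengths $r_j$. This can only increase the total variation distance. Only the edges from $i$ to vertices with the same direction depend on the length $t$ of $X_i$. They are independent, with probabilities $\rho tr_j$.

Let $f_t$ be their likelihood ratio with respect to $t=t_0$. Then
$$
\mathbb E_{t_0}f_tf_{t'}=\prod_j\big(1+(t-t_0)(t'-t_0)b_j\big),\qquad b_j=\frac{\rho r_j}{t_0(1-\rho t_0r_j)}\le\frac\rho{t_0(1-t_0)} .
$$
In particular, $\ell_n^2\sum_jb_j\le e^{-8}\log n$. Let $e_k(b)\le(\sum_jb_j)^k/k!$ be the elementary symmetric polynomials in the $b_j$. Expanding the product gives
$$
\mathbb E_{t_0}\Big(\int f_t\,d(\nu_1-\nu_0)\Big)^2=\sum_ke_k(b)\Big(\int(t-t_0)^k\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{k>L}\frac{(e^{-8}\log n)^k}{k!}.
$$
The $k$th term of the last sum is at most $e^{-7k}$, so the right side is at most $4n^{-7}$. By Cauchy–Schwarz, each step changes the law by at most $n^{-7/2}$ in total variation. There are $n$ steps. ∎

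The next lemma rests on the classical order $L^{-s}$, due to Bernstein, of polynomial approximation to a power singularity. We include a short proof that covers every $s>0$.

**Lemma 8.** *There are probability measures $\nu_0^n,\nu_1^n$ that satisfy the hypothesis of Lemma 7, with*
$$
D_n:=\theta(F_{\nu_1^n})-\theta(F_{\nu_0^n})\ge\kappa(\Delta'\log n)^{-s/2}.
$$

*Proof.* Let $P(t)=\sum_{k\le L}\pi_kt^k$ be the best uniform approximation to $\phi$ on $[-1,1]$ of degree at most $L$, and let $\varepsilon_L$ be its error. Since $\phi(t)=2^s\phi(t/2)$, the polynomial
$$
P^\sharp(t)=P(t)-2^sP(t/2)=\sum_k(1-2^{s-k})\pi_kt^k
$$
is bounded by $(1+2^s)\varepsilon_L$ on $[-1,1]$.

Bernstein's growth inequality (DeVore and Lorentz, 1993, Chapter 4) states that a polynomial of degree at most $L$, bounded by one on $[-1,1]$, is bounded at $z\in\mathbb C$ by $\max_\pm|z\pm\sqrt{z^2-1}|^L$. This is at most $(1+2|z|)^L$. Thus $|P^\sharp|\le C\varepsilon_L$ on the circle $|z|=2/L$. Cauchy's estimate gives $|\pi_k|\le C\varepsilon_L(L/2)^k$ for every integer $k\ne s$.

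So at $t=\pm1/L$, the terms of $P$ with $k\ne s$ sum to at most $C\varepsilon_L$ in absolute value. If a term with $k=s$ is present, evaluating at $-1/L$, where $\phi$ vanishes, shows that $|\pi_s|L^{-s}\le C\varepsilon_L$ as well. Evaluating at $1/L$ now gives $L^{-s}\le C\varepsilon_L$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[-1,1]$, with $|\chi|([-1,1])=1$, that annihilates polynomials of degree at most $L$ and has $\int\phi\,d\chi=\varepsilon_L$. Its positive and negative parts each have mass $1/2$. Let $\nu_1^n$ and $\nu_0^n$ be the images of $2\chi^+$ and $2\chi^-$ under $t\mapsto t_0+\ell_nt$. Then $D_n=2\ell_n^s\varepsilon_L\ge\kappa(\ell_n/L)^s$, which is the claim. ∎

**Proof of Theorem 4.** Let $\mathcal R$ be the maximal risk of an estimator. We may truncate the estimator to $[0,1]$, since $U_n$ lies in this interval. By Lemma 7, its expectations under $\nu_0^n$ and $\nu_1^n$ differ by at most $n^{-2}$. The expectations of $U_n$ differ by $D_n$. Hence
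$$
2\mathcal R\ge\kappa(\Delta\log n)^{-s/2}-n^{-2}. \tag{12}
$$

Next, let $\nu$ be a point mass at $t=t_+$ or at $t'=t_+-\kappa_2(n\Delta)^{-1/2}$. In each case $U_n$ is deterministic, and the two values differ by at least $\kappa|t-t'|$. Given the directions, the Kullback–Leibler divergence between the graph laws is at most the sum of the edgewise $\chi^2$ divergences. That sum is at most
$$
\binom n2\frac{\rho\,(t^2-t'^2)^2}{t^2(1-t^2)}\le C\kappa_2^2 .
$$
For a small constant $\kappa_2$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point inequality then gives $\mathcal R\ge\kappa(n\Delta)^{-1/2}$. This bound is at least $\kappa/n$, so adding it to (12) absorbs the term $n^{-2}$. ∎

**Proof of Theorem 5.** Corollary 1 shows that (a) implies (b). By (2), (b) implies (c).

Suppose that (a) fails and that (c) holds for $h^{(s)}$. Along a subsequence, $\Delta'\log n\le Cn^{1/s}$, so Lemma 8 gives $\sqrt nD_n\ge\kappa$. Use subscripts $0$ and $1$ for the two distributions in that lemma. Since $\arctan$ is odd, bounded and Lipschitz, (c) gives
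$$
\mathbb E_0\arctan\big(\sqrt n(\hat\theta_n-\theta_0)\big)\to0 .
$$
On the other hand,
$$
\mathbb E_1\arctan\big(\sqrt n(\hat\theta_n-\theta_0)\big)\ge\mathbb E_1\arctan\big(\kappa+\sqrt n(\hat\theta_n-\theta_1)\big)=\mathbb E\arctan(\kappa+\sigma_n\xi)+o(1),
$$
where $\xi$ is standard normal and the $\sigma_n\ge0$ are bounded. The last expectation is positive and continuous in $\sigma_n$, so it is bounded away from zero. This contradicts Lemma 7. Hence (c) implies (a).

For the final statement, Lemma 8 lets us choose $n_1<n_2<\cdots$ with $\sqrt{n_k}\,D_{n_k}\ge k2^k$. For $\omega\in\{0,1\}^{\mathbb N}$, put
$$
\nu_\omega=\sum_{k\ge1}2^{-k}\nu_{\omega_k}^{n_k},\qquad
\Pi_k(\omega)=\mathbb P_{\nu_\omega}\Big(\sqrt{n_k}\,|\hat\theta_{n_k}-\theta(F_{\nu_\omega})|\ge k/2\Big).
$$
Let $\omega'$ differ from $\omega$ only in coordinate $k$. The two parameters differ by at least $k/\sqrt{n_k}$, and Lemma 7 applies to $\nu_\omega$ and $\nu_{\omega'}$ at sample size $n_k$. Therefore
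$$
\Pi_k(\omega)+\Pi_k(\omega')\ge1-n_k^{-2}.
$$
Draw the coordinates of $\omega$ by independent fair coin tosses. The reverse Fatou lemma gives $\mathbb E\limsup_k\Pi_k(\omega)\ge1/2$. So some fixed $\omega$ has $\limsup_k\Pi_k(\omega)\ge1/2$, and $F=F_{\nu_\omega}$ has the required property. ∎

## D Proof of Proposition 1

Let $F$ be the point mass at $t$. Then $U_n=0$, and every edge has probability $p=\rho t^2$. Constants in this proof may depend on $t$ and $a$. Put $u=\mathbf 1/\sqrt n$ and $E=A-p\mathbf 1\mathbf 1^T$. By Lemma 1, $\|E\|\le C\sqrt\Delta$ with probability tending to one. On this event, the eigenvalue of $A$ of largest magnitude is $\hat\lambda=np+O(\sqrt\Delta)$.

Write its unit eigenvector as $\hat u=\beta u+w$ with $w\perp u$. Projecting $A\hat u=\hat\lambda\hat u$ onto $u^\perp$ gives $\|w\|\le\|E\|/\hat\lambda\le C\Delta^{-1/2}$. Hence $\|Ew\|\le C$, and $|\beta|\ge1/2$ for large $n$. With the degree vector $\mathbf d=A\mathbf 1$, the eigenvector equation gives
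$$
\hat X=\sqrt{\hat\lambda/\rho}\;\hat u=(\hat\lambda\Delta)^{-1/2}\big(\beta\,\mathbf d+\sqrt n\,Ew\big).
$$

Consider the seminorm $\mathcal D(x)=\binom n2^{-1}\sum_{i<j}|x_i-x_j|$. It satisfies $\mathcal D(x)\le2|x|_1/n\le2\|x\|/\sqrt n$. Therefore
$$
\mathcal D(\hat X)\ge(\hat\lambda\Delta)^{-1/2}\big(\mathcal D(\mathbf d)/2-C\big).
$$

The difference $\mathbf d_1-\mathbf d_2$ is a difference of two independent $\mathrm{Bin}(n-2,p)$ variables. Its second moment is at least $\kappa\Delta$, and its fourth moment is at most $C\Delta^2$. Hölder's inequality gives $\mathbb E\mathcal D(\mathbf d)\ge\kappa\sqrt\Delta$. Changing one edge changes $\mathcal D(\mathbf d)$ by at most $4/n$, so its variance is bounded by the Efron–Stein inequality.

Thus $\mathcal D(\hat X)\ge\kappa\Delta^{-1/2}$ with probability tending to one. By Jensen's inequality, $\hat U_n\ge\mathcal D(\hat X)^a$, which proves the proposition. ∎
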